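\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,array}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\EDL}{\mathbf{EDL}}
\newcommand{\EDG}{\mathbf{EDG}}
\newcolumntype{L}{>{$}l<{$}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Epistemic Logic with Local Partial Dependency: Axiomatization and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Epistemic Logic with Local Partial Dependency}
\institute{}
\maketitle

\begin{abstract}
X.~Wang axiomatized the global fragment of dependence epistemic logic, and left open the axiomatization and the decidability of the full language. We give a sound and strongly complete axiomatization of the full language, using an explicit infinite family of axioms. When there are infinitely many variables, we show that the logic is undecidable and that no finite set of schemata axiomatizes it, for a broad notion of schema that covers Wang's system but not rules with freshness conditions. The threshold is exact. If local atoms $\D_l(X,Y)$ are limited to $|X\setminus Y|\cdot|Y\setminus X|\leqslant k$, then for $k\leqslant 1$ the logic is decidable and has a finite schematic axiomatization, while for $k\geqslant 2$ both properties fail.
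\end{abstract}

\section{Introduction}

Epistemic logic has been extended to knowledge of values \cite{Eijck} and of functional dependencies between values \cite{Ding}. An experimenter often knows something weaker: that $y$ can change together with $x$ while everything else is held fixed. To express this, X.~Wang \cite{Wang} introduced the dependence epistemic logic $\EDL$. It has a modality $\K$ for knowledge, a modality $\G$ for physical necessity, and two operators of \textit{partial} dependency. The global operator $\D_g$ compares any two physically possible worlds. The local operator $\D_l$ compares the current world with another one, and so can express counterfactual claims.

The main theorem of \cite{Wang} is a strongly complete axiomatization of the sub-language $\EDG$, which omits $\D_l$. Its proof witnesses each global dependency by a separate pair of worlds. This is not possible for $\D_l$: two witnesses for the same world are comparable with each other, and thereby create further dependencies. Both the axiomatization of $\EDL$ and its decidability are posed as problems in \cite{Wang}, and we know of no later solution. We prove the following.

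\begin{enumerate}
\item The full language $\EDL$ has a sound and strongly complete axiomatization (Theorem~\ref{ax1}). Its main axioms say that every finite experimental protocol has an outcome.
\item Call $|X\setminus Y|\cdot|Y\setminus X|$ the \textit{rank} of $\D_l(X,Y)$. The extension of $\EDG$ by all local atoms of rank at most $1$ has a strongly complete system with finitely many schemata (Theorem~\ref{ax2}), and is decidable (Corollary~\ref{decid}). It includes every local dependency between two single variables.
\item With infinitely many variables, atoms of rank $2$ make the logic undecidable, and the formulae valid in finite models are not even recursively enumerable (Theorem~\ref{undec}). Moreover, no finite set of sound schemata, in the sense of Definition~\ref{schema}, is then complete (Theorem~\ref{rankth}). So the protocol axioms cannot be replaced by finitely many schemata of the kind used for $\EDG$.
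\end{enumerate}

The closest other work is the logic of functional dependence LFD of Baltag and van Benthem \cite{LFD}, with its extensions by Gr\"adel and P\"utzst\"uck \cite{Local}; see Remark~\ref{conre}. Two of our methods are borrowed. Writing the finite stages of a model construction as axioms is familiar from algebraic logic, in particular from Hirsch and Hodkinson \cite{Step}. Obtaining values of variables by unravelling into a tree is the method used for LFD in \cite{LFD}.

Section~\ref{preli} recalls the logic. Section~\ref{examp} gives two examples, from which Section~\ref{undse} derives undecidability. Section~\ref{axiom} contains the two completeness theorems, and Section~\ref{finse} determines when finitely many schemata suffice. Section~\ref{concl} lists some remaining questions.

\section{Preliminaries}\label{preli}

The first three definitions are those of \cite{Wang}, up to notation.

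\begin{definition}[Language $\EDL$]
Let $\BP$ and $\BV$ be countable (possibly finite) sets of propositions and of variables. With $p\in\BP$ and finite $X,Y\subseteq\BV$, the formulae of $\EDL$ are
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\K\phi\mid\G\phi\mid\D_g(X,Y)\mid\D_l(X,Y).
\]
The formulae without $\D_l$ form $\EDG$.
\end{definition}

\paragraph{\textbf{Notation}} We write $\Diamond$ for $\neg\G\neg$, and drop the braces around singleton arguments. Empty conjunctions are $\top$ and empty disjunctions are $\bot$.

\begin{definition}[Model]
A model $\M=\lr{S,T,V,U,\sim,\approx}$ consists of a set $S$ of worlds, a valuation $T:S\times\BP\to\{0,1\}$, a countable set $V\supseteq\BV$, a value function $U:S\times V\to\BN$, and two equivalence relations $\sim$ and $\approx$ on $S$. It is finite if $S$ is finite.
\end{definition}

The members of $V\setminus\BV$ are called \textit{unnamed} variables. As in the completeness theorem of \cite{Wang}, no link between propositions and variables is imposed.

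\begin{definition}[Semantics]
Put $\Delta(s,t)=\{x\in V\mid U(s,x)\neq U(t,x)\}$. A set $W$ is an evidence of $\lr{X,Y}$ if it meets both $X$ and $Y$ and is included in $X\cup Y$. The propositional clauses are the usual ones, and
\begin{center}
\begin{tabular}{|LLL|}
\hline
\M,s\vDash\K\phi & \iff & \M,t\vDash\phi\text{ for all }t\sim s\\
\M,s\vDash\G\phi & \iff & \M,t\vDash\phi\text{ for all }t\approx s\\
\M,s\vDash\D_g(X,Y) & \iff & \Delta(u,v)\text{ is an evidence of }\lr{X,Y}\text{ for some }u\approx v\approx s\\
\M,s\vDash\D_l(X,Y) & \iff & \Delta(s,t)\text{ is an evidence of }\lr{X,Y}\text{ for some }t\approx s\\
\hline
\end{tabular}
\end{center}
\end{definition}

We also write $\Delta(f,g)=\{x\mid f(x)\neq g(x)\}$ for functions $f,g:\BV\to\BN$. The validity of a formula does not depend on $\BV$, as long as $\BV$ contains its variables: surplus variables may be regarded as unnamed, and missing ones may be added with constant values.

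\begin{definition}[Language $\EDL_k$]
The rank of $\D_l(X,Y)$ is $|X\setminus Y|\cdot|Y\setminus X|$. The language $\EDL_k$ consists of the formulae whose local atoms all have rank at most $k$. There is no restriction on $\D_g$.
\end{definition}

Two kinds of atoms of low rank will be important. For $x\in Z$, the atom $\D_l(x,Z)$ has rank $0$. It says that $x$ is not constant on the worlds $t\approx s$ that agree with $s$ outside $Z$. For $x\neq y$, the atom $\D_l(x,y)$ has rank $1$. It says that $\Delta(s,t)=\{x,y\}$ for some $t\approx s$.

\begin{remark}[Connection to LFD]\label{conre}
When $V$ is finite and $x\in Z$, the formula $\neg\D_l(x,Z)$ is the LFD atom saying that $V\setminus Z$ locally determines $x$. LFD is axiomatized and shown decidable in \cite{LFD}. It becomes undecidable with local independence atoms \cite{LFD}, and with equality or inclusion atoms \cite{Local}. The latter proofs use predicates and copy values from one variable to another. Neither device exists in $\EDL$, and its undecidability has a different source, namely Lemma~\ref{marker} below.
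\end{remark}

\section{Examples}\label{examp}

In both examples $\approx$ is universal, $\sim$ is the identity, all propositions are false, and all variables that are not mentioned are constant.

\subsection{Two Dials}\label{dials}

A machine has two dials $x$ and $y$, of which at most one can be turned away from $0$. So there are three worlds, $s=(0,0)$, $t=(1,0)$ and $u=(0,1)$. They satisfy the same $\EDG$-formulae. However, $\D_l(x,y)$ is false at $s$ and true at $t$, so $\EDL_1$ is more expressive than $\EDG$.

The dependency at $t$ is forced by what holds at $s$: from $t$ we can move to $s$, and then turn $y$. Here is the general principle, valid in every model.

\begin{lemma}[Marker Lemma]\label{marker}
Let $Z\subseteq\BV$ be finite and $a\in\BV\setminus Z$. If $s\approx t$, $\emptyset\neq\Delta(s,t)\subseteq Z$ and $\M,t\vDash\D_l(a,a)$, then $\M,s\vDash\D_l(a,Z)$.
\end{lemma}

\begin{proof}
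Take $u\approx t$ with $\Delta(t,u)=\{a\}$. Then $\Delta(s,u)=\Delta(s,t)\cup\{a\}$, which is an evidence of $\lr{\{a\},Z}$.\qed
\end{proof}

Think of $\D_l(a,a)$ as a marker on a world. Then $\neg\D_l(a,Z)$ implies that no \textit{other} setting of the variables in $Z$ carries this marker. The language can therefore impose uniqueness.

\subsection{A Tiled Floor}\label{floor}

A \textit{tile system} is a triple $\Omega=\lr{C,R_h,R_v}$, where $C$ is a finite set and $R_h,R_v\subseteq C^2$. A \textit{tiling} is a map $c:\BZ^2\to C$ with $c(m,n)\,R_h\,c(m+1,n)$ and $c(m,n)\,R_v\,c(m,n+1)$ for all $m,n$. It is \textit{periodic} if it has a period in both coordinates.

Take four \textit{coordinate} variables $B=\{x_0,x_1,y_0,y_1\}$, and a disjoint set of \textit{marker} variables, which we identify with $M=\{0,1\}^2\times C$. Given a tiling $c$, put
\[
a_{m,n}=(m\bmod 2,\ n\bmod 2,\ c(m,n))\in M.
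\]
The \textit{floor model} has two worlds $g_{m,n}$ and $g'_{m,n}$ for each $(m,n)$. At both of them, with integers coded as natural numbers,
\[
x_0=\lceil m/2\rceil,\quad x_1=\lfloor m/2\rfloor,\quad y_0=\lceil n/2\rceil,\quad y_1=\lfloor n/2\rfloor.
\]
All markers have value $0$, except that at $g'_{m,n}$ the marker $a_{m,n}$ has a positive value used nowhere else.

Let $i=m\bmod 2$ and $j=n\bmod 2$. The columns with the same $x_{1-i}$ as column $m$ are $m$ and $m+1$. Those with the same $x_i$ are $m-1$ and $m$. Rows behave likewise. For $b\in M$ and $Z\subseteq B$, the atom $\D_l(b,Z)$ holds at $g_{m,n}$ iff $b=a_{m',n'}$ for some $(m',n')\neq(m,n)$ with $\Delta(g_{m,n},g_{m',n'})\subseteq Z$. Consequently, at $g_{m,n}$:

\begin{itemize}
\item $\D_l(z,z)$ holds for every $z\in B$, and $\D_l(b,b)$ holds iff $b=a_{m,n}$;
\item $\D_l(b,x_i)$ holds iff $b=a_{m+1,n}$, and $\D_l(b,y_j)$ holds iff $b=a_{m,n+1}$;
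\item $\D_l(b,\{x_{1-i},y_{1-j}\})$ holds iff $b\in\{a_{m-1,n},a_{m,n-1},a_{m-1,n-1}\}$.
\end{itemize}

The world $g'_{m,n}$ differs from every other world on $a_{m,n}$, so it satisfies $\D_l(z,z)$ for no $z\in B$.

If $c$ is periodic, choose $r\geqslant 2$ such that $2r$ is a period in both coordinates. Taking $m,n$ modulo $2r$ and the coordinate values modulo $r$ gives a finite model with the same properties.

\section{Undecidability}\label{undse}

We use two classical theorems. It is undecidable whether a tile system has a tiling \cite{Berger}. More strongly, no decidable set contains all tile systems with a periodic tiling and none of those without a tiling \cite{GK}.

\begin{theorem}[Undecidability]\label{undec}
Let $\BV$ be infinite. Satisfiability for $\EDL_2$ is undecidable, even for formulae $\gamma\land\G\beta$ where $\gamma$ and $\beta$ are Boolean combinations of local atoms with at most three variables each. The set of $\EDL_2$-formulae valid in all finite models is not recursively enumerable.
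\end{theorem}

\begin{definition}[$\phi_\Omega$]
Given $\Omega$, let $\gamma=\bigvee_{z\in B}\D_l(z,z)$. Let $\beta$ be the conjunction of the following formulae, where $a=(i,j,d)$ and $b=(i',j',d')$ range over $M$:
\begin{enumerate}
\item $\gamma\to\bigwedge_{z\in B}\D_l(z,z)\land\bigvee_{a}\bigl(\D_l(a,a)\land\bigwedge_{b\neq a}\neg\D_l(b,b)\bigr)$;
\item $\gamma\land\D_l(a,a)\to\neg\D_l(b,x_i)$, unless $(i',j')=(1-i,j)$ and $dR_hd'$;
\item $\gamma\land\D_l(a,a)\to\neg\D_l(b,y_j)$, unless $(i',j')=(i,1-j)$ and $dR_vd'$;
\item $\gamma\land\D_l(a,a)\to\neg\D_l(b,\{x_{1-i},y_{1-j}\})$, whenever $(i',j')=(i,j)$.
\end{enumerate}
Put $\phi_\Omega=\gamma\land\G\beta$.
\end{definition}

\begin{lemma}[Tiling Lemma]\label{tiling}
$\phi_\Omega$ is satisfiable iff $\Omega$ has a tiling, and in that case it is satisfied in a floor model. If $\Omega$ has a periodic tiling, then $\phi_\Omega$ has a finite model.
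\end{lemma}

\begin{proof}
By Subsection~\ref{floor}, $\phi_\Omega$ holds at $g_{0,0}$ in any floor model, finite or not.

Conversely, let $\M,s\vDash\phi_\Omega$. Keep only the $\approx$-class of $s$, and keep only one world for each assignment of values to $V$, choosing $s$ for its own. This changes no local atom. Let $S_\gamma$ be the set of remaining worlds that satisfy $\gamma$. By (1), each $u\in S_\gamma$ satisfies $\D_l(a,a)$ for exactly one $a=(i,j,d)\in M$. Call $(i,j)$ the parity of $u$, and $d$ its tile.

Again by (1), we can choose worlds $h(u)$ and $v(u)$ with
\[
\Delta(u,h(u))=\{x_i\},\qquad\Delta(u,v(u))=\{y_j\}.
\]
Both are in $S_\gamma$, since $\Delta$ is symmetric. By Lemma~\ref{marker} and (2), $h(u)$ has parity $(1-i,j)$, and its tile is an $R_h$-successor of $d$. By Lemma~\ref{marker} and (3), $v(u)$ has parity $(i,1-j)$, and its tile is an $R_v$-successor of $d$.

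Now $t=h(v(u))$ and $t'=v(h(u))$ both have parity $(1-i,1-j)$. Both agree with $u$ outside $\{x_i,y_j\}$, so $\Delta(t,t')\subseteq\{x_i,y_j\}$. Let $b$ be the marker of $t'$. By (4), $t$ satisfies $\neg\D_l(b,\{x_i,y_j\})$. Lemma~\ref{marker} gives $\Delta(t,t')=\emptyset$, that is, $t=t'$.

Thus $h$ and $v$ commute, and placing the tile of $h^m(v^n(s))$ at $(m,n)$ tiles $\BN^2$. By compactness, $\BZ^2$ can be tiled too.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{undec}]
The first statement follows from Lemma~\ref{tiling} and \cite{Berger}.

The formulae with a finite model are recursively enumerable. Indeed, in a finite model all variables not occurring in a given formula can be replaced by one variable that codes their joint value, so only finite objects have to be searched. If validity in finite models were also recursively enumerable, then the set of $\Omega$ such that $\phi_\Omega$ has a finite model would be decidable. By Lemma~\ref{tiling}, this contradicts \cite{GK}.\qed
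\end{proof}

\section{Axiomatization}\label{axiom}

Throughout this section $\BV$ may be finite or infinite. Both proof systems extend the following \textit{base system}.

\begin{center}
\begin{tabular}{|r|L|}
\hline
TAUT, MP & \text{propositional tautologies and modus ponens}\\
S5 for $\K$, $\G$ & \text{necessitation, distribution, T, 4 and 5 for each modality}\\
GLOB & \D_g(X,Y)\leftrightarrow\Diamond(\D_l(X,X\cup Y)\land\D_l(Y,X\cup Y))\\
\hline
\end{tabular}
\end{center}

We need two abbreviations, of which the first comes from \cite{Wang}.

\begin{definition}[$\Q(W)$ and $\Op(W)$]
Let $W\subseteq\BV$ be finite and nonempty. Put $\Q(W)=\D_l(W,W)$ if $|W|=1$, and $\Q(W)=\bigwedge_{\emptyset\neq Z\subsetneq W}\D_l(Z,W\setminus Z)$ otherwise. Put $\Op(W)=\bigwedge_{x\in W}\D_l(x,W)$.
\end{definition}

Consider a series of experiments, with the current world as run $0$. The $k$th instruction is to return to the setting of an earlier run $i_k$, and try to change both $X_k$ and $Y_k$ while fixing everything else.

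\begin{definition}[Protocol]
A protocol is a sequence $\pi=(i_k,X_k,Y_k)_{1\leqslant k\leqslant n}$ with $0\leqslant i_k<k$ and finite $X_k,Y_k\subseteq\BV$. An outcome of $\pi$ is a sequence $F=(f_0,\ldots,f_n)$ of functions $f_k:\BV\to\{0,\ldots,k\}$ such that for each $k\geqslant 1$:
\begin{itemize}
\item either $\Delta(f_{i_k},f_k)$ is an evidence of $\lr{X_k,Y_k}$,
\item or $f_k=f_{i_k}$, in which case we say that step $k$ fails.
\end{itemize}
The record of run $i$ is the formula
\[
\delta_i^F=\bigwedge_{j:\,f_j\neq f_i}\Q(\Delta(f_i,f_j))\ \land\bigwedge_{k:\,i_k=i,\ k\text{ fails}}\neg\D_l(X_k,Y_k).
\]
\end{definition}

Every $f_k$ vanishes outside the variables occurring in $\pi$. So the records are well defined, and $\pi$ has finitely many outcomes, which can be computed from $\pi$.

\begin{theorem}[Axiomatization I]\label{ax1}
The base system with the following axioms is sound and strongly complete for $\EDL$.
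\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|r|L|}
\hline
\textup{EV} & \Q(W)\to\D_l(X,Y),\text{ if }W\text{ is an evidence of }\lr{X,Y}\\
\textup{PROT} & \bigvee_{F\text{ outcome of }\pi}\bigl(\delta_0^F\land\bigwedge_{i=1}^{n}\Diamond\delta_i^F\bigr),\text{ if }\pi\text{ is a protocol of length }n\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}[Axiomatization II]\label{ax2}
The base system with the following axioms, all restricted to $\EDL_1$, is sound and strongly complete for $\EDL_1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r|L|}
\hline
\textup{E} & \neg\D_l(\emptyset,X)\land\neg\D_l(X,\emptyset)\\
\textup{SPLIT} & \D_l(X,Y)\leftrightarrow\D_l(X\setminus Y,Y\setminus X)\lor\bigvee_{z\in X\cap Y}\D_l(z,X\cup Y)\\
\textup{VAR} & \D_l(x,Z)\leftrightarrow\bigvee_{W:\,x\in W\subseteq Z}\Op(W),\text{ if }x\in Z\\
\textup{SYM} & \D_l(x,y)\to\D_l(y,x)\\
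\textup{PAIR} & \D_l(x,\{x,y\})\leftrightarrow\D_l(x,x)\lor\D_l(x,y)\\
\textup{STEP} & \D_l(x,x)\land\alpha\land\bigwedge_{y\in Y}\D_l(y,y)\land\bigwedge_{z\in Z}\neg\D_l(x,z)\\
& \qquad\to\Diamond\bigl(\alpha\land\bigwedge_{y\in Y}\D_l(x,y)\land\bigwedge_{z\in Z}\neg\D_l(z,z)\bigr)\\
\hline
\end{tabular}
\end{center}
In \textup{STEP}, $x\notin Y\cup Z$, and $\alpha$ is a Boolean combination of atoms $\D_l(w,W)$ with $w,x\in W$.
\end{theorem}

\subsection{Soundness}

\begin{lemma}[Soundness]\label{sound}
All $\EDL$-instances of the above axioms are valid.
\end{lemma}

\begin{proof}
\textit{GLOB.} If $u,v$ witness $\D_g(X,Y)$, then $u$ satisfies both local atoms. Conversely, let $t$ and $t'$ witness $\D_l(X,X\cup Y)$ and $\D_l(Y,X\cup Y)$ at $u$. If $\Delta(u,t)$ meets $Y$, or $\Delta(u,t')$ meets $X$, then that set is an evidence of $\lr{X,Y}$. Otherwise $t$ agrees with $u$ on $Y$ and $t'$ agrees with $u$ on $X$, so $\Delta(t,t')$ is one.

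\textit{EV.} It suffices to find a conjunct $\D_l(Z,Z')$ of $\Q(W)$ with $Z\subseteq X$ and $Z'\subseteq Y$. If $|W|=1$, the only conjunct works. If $W\not\subseteq X$, take $Z=W\cap X$. In the remaining case take $Z=W\setminus\{y\}$ with $y\in W\cap Y$.

\textit{PROT.} Start at any world $s_0$. Let $s_k$ be a witness for $\D_l(X_k,Y_k)$ at $s_{i_k}$ if there is one, and let $s_k=s_{i_k}$ otherwise. These worlds are $\approx$-related and agree on all unnamed variables. Let $f_k(x)$ be the least $j$ with $U(s_j,x)=U(s_k,x)$. Then $\Delta(f_i,f_j)=\Delta(s_i,s_j)$, so $F=(f_0,\ldots,f_n)$ is an outcome. Step $k$ fails only if $\D_l(X_k,Y_k)$ is false at $s_{i_k}$. If $f_j\neq f_i$, then $s_j$ witnesses every conjunct of $\Q(\Delta(f_i,f_j))$ at $s_i$. Hence $s_i$ satisfies $\delta_i^F$ for every $i$.

\textit{SPLIT.} A set is an evidence of $\lr{X,Y}$ iff it is an evidence of $\lr{X\setminus Y,Y\setminus X}$ or of some $\lr{\{z\},X\cup Y}$ with $z\in X\cap Y$. The two cases are those in which the set misses or meets $X\cap Y$.

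\textit{VAR.} If $t$ witnesses $\D_l(x,Z)$ at $s$, take $W=\Delta(s,t)$. Conversely, an evidence of $\lr{\{x\},W}$ is an evidence of $\lr{\{x\},Z}$.

\textit{STEP.} Let the antecedent hold at $s$, and take $t\approx s$ with $\Delta(s,t)=\{x\}$. If $x\in W$, then the same worlds agree with $s$ and with $t$ outside $W$. So $\alpha$ holds at $t$. By Lemma~\ref{marker}, $t$ satisfies $\D_l(x,y)$ for $y\in Y$. By the same lemma, if $t$ satisfied $\D_l(z,z)$ for some $z\in Z$, then $s$ would satisfy $\D_l(x,z)$.

The remaining axioms are immediate.\qed
\end{proof}

\subsection{The Canonical Model}

Fix either system, with its language $\mathcal L$. For maximal consistent sets (MCSs), write $\Gamma\approx^C\Gamma'$ if they contain the same formulae $\G\phi$, and define $\sim^C$ likewise from $\K$. We use two standard facts about S5 \cite{Blackburn}. First, $\G\phi\in\Gamma$ iff $\phi\in\Gamma'$ for all $\Gamma'\approx^C\Gamma$, and similarly for $\K$. Second, if $\Diamond\bigwedge\Phi'\in\Gamma$ for every finite $\Phi'\subseteq\Phi$, then $\Phi\subseteq\Gamma'$ for some $\Gamma'\approx^C\Gamma$.

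\begin{definition}[Realization]
A realization of an MCS $\Gamma$ is a family $(\Gamma_i,f_i)_{i\in I}$ of MCSs $\Gamma_i\approx^C\Gamma$ and functions $f_i:\BV\to\BN$, such that some $\Gamma_i$ equals $\Gamma$, and for all $i\in I$ and all local atoms of $\mathcal L$,
\begin{equation}
\D_l(X,Y)\in\Gamma_i\iff\text{some }\Delta(f_i,f_j)\text{ is an evidence of }\lr{X,Y}.\tag{$*$}
\end{equation}
\end{definition}

\begin{lemma}[Truth Lemma]\label{truth}
If every MCS has a realization, then every MCS is satisfiable.
\end{lemma}

\begin{proof}
Choose a realization $(\Gamma_i,f_i^\Gamma)_{i\in I_\Gamma}$ of each $\Gamma$. The worlds of the model are the pairs $(\Gamma,i)$ with $i\in I_\Gamma$, and $(\Gamma,i)$ has the \textit{label} $\Gamma_i$. A proposition is true at a world iff it belongs to the label. Two worlds are related by $\sim$ or $\approx$ iff their labels are related by $\sim^C$ or $\approx^C$, respectively.

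Let $V$ consist of $\BV$ and an unnamed variable $e_\phi$ for each $\phi\in\mathcal L$. This set is countable. At $(\Gamma,i)$, give $x\in\BV$ the value $f_i^\Gamma(x)$, and give $e_\phi$ the value $1$ if $\phi\in\Gamma$ and $0$ otherwise.

We show that a formula holds at a world iff it belongs to the label. Worlds with different first components differ on an unnamed variable, so they provide no evidence for each other. The worlds $(\Gamma,i)$ and $(\Gamma,j)$ are $\approx$-related and differ exactly on $\Delta(f_i^\Gamma,f_j^\Gamma)$. So the claim for local atoms is $(*)$. Every MCS is a label, so the induction steps for $\K$ and $\G$ follow from the first fact above. This proves the claim for formulae without $\D_g$. It follows for atoms $\D_g(X,Y)$, because GLOB is valid and belongs to every MCS. The same induction then gives it for all formulae.\qed
\end{proof}

By Lindenbaum's Lemma, it remains to construct realizations in each system.

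\subsection{Completeness for $\EDL$}

\begin{lemma}[Realization Lemma I]
In the system of Theorem~\ref{ax1}, every MCS $\Gamma$ has a realization.
\end{lemma}

\begin{proof}
Fix an infinite sequence $(i_k,X_k,Y_k)_{k\geqslant 1}$ with $i_k<k$ in which every triple $(i,X,Y)$ occurs. For instance, list all triples infinitely often, and replace the $k$th entry by $(0,\emptyset,\emptyset)$ if its first component is at least $k$. Let $\pi_n$ be the protocol formed by the first $n$ entries.

Call an outcome $F$ of $\pi_n$ \textit{accepted} if $\delta_0^F\land\bigwedge_{i=1}^n\Diamond\delta_i^F\in\Gamma$. By PROT, each $\pi_n$ has an accepted outcome. A nonempty initial segment of an accepted outcome is accepted, because truncation only removes conjuncts from the records. Each $\pi_n$ has finitely many outcomes. So K\"onig's Lemma gives a sequence $f_0,f_1,\ldots$ all of whose segments $F_n=(f_0,\ldots,f_n)$ are accepted.

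Let $\Phi_i=\{\delta_i^{F_n}\mid n\geqslant i\}$. Then $\Phi_0\subseteq\Gamma$, and we put $\Gamma_0=\Gamma$. For $i\geqslant 1$, each member of $\Phi_i$ implies the earlier ones, and $\Diamond\delta_i^{F_n}\in\Gamma$ for all $n\geqslant i$. So some $\Gamma_i\approx^C\Gamma$ includes $\Phi_i$.

We check $(*)$. If $\Delta(f_i,f_j)$ is an evidence of $\lr{X,Y}$, then $\Q(\Delta(f_i,f_j))\in\Gamma_i$, and EV gives $\D_l(X,Y)\in\Gamma_i$. Conversely, let $\D_l(X,Y)\in\Gamma_i$, and choose $k$ with $(i_k,X_k,Y_k)=(i,X,Y)$. If step $k$ failed, $\neg\D_l(X,Y)$ would be a conjunct of $\delta_i^{F_k}\in\Gamma_i$. Hence $\Delta(f_i,f_k)$ is an evidence of $\lr{X,Y}$.\qed
\end{proof}

This proves Theorem~\ref{ax1}. In particular, the valid formulae are recursively enumerable. By Theorem~\ref{undec}, $\EDL_2$ therefore lacks the finite model property when $\BV$ is infinite.

\subsection{Completeness for $\EDL_1$}

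We now work in the system of Theorem~\ref{ax2}. The realization will be a tree whose edges say which variables change. Unrestricted unravelling would not work. In Subsection~\ref{dials}, for example, the walk $s,t,u$ changes first $x$ and then $\{x,y\}$. With new values at each step, it would make $\D_l(x,y)$ true at $s$. So we must select the edges carefully.

\begin{definition}[Partner]
Two MCSs $\Gamma\approx^C\Gamma'$ are $x$-partners if:
\begin{itemize}
\item both contain $\D_l(x,x)$;
\item they contain the same atoms $\D_l(w,W)$ with $w,x\in W$;
\item for every $y\neq x$, if either contains $\D_l(y,y)$, then the other contains $\D_l(x,y)$.
\end{itemize}
\end{definition}

\begin{lemma}[Partner Lemma]
Every MCS $\Gamma$ containing $\D_l(x,x)$ has an $x$-partner.
\end{lemma}

\begin{proof}
Let $\Phi$ consist of:
\begin{itemize}
\item the members of $\Gamma$ of the form $\D_l(w,W)$ or $\neg\D_l(w,W)$ with $w,x\in W$;
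\item the formulae $\D_l(x,y)$ with $y\neq x$ and $\D_l(y,y)\in\Gamma$;
\item the formulae $\neg\D_l(z,z)$ with $z\neq x$ and $\D_l(x,z)\notin\Gamma$.
\end{itemize}
By STEP, $\Diamond\bigwedge\Phi'\in\Gamma$ for every finite $\Phi'\subseteq\Phi$. So some $\Gamma'\approx^C\Gamma$ includes $\Phi$, and it is an $x$-partner of $\Gamma$.\qed
\end{proof}

\begin{lemma}[Realization Lemma II]
In the system of Theorem~\ref{ax2}, every MCS $\Gamma$ has a realization.
\end{lemma}

\begin{proof}
We build an undirected graph whose nodes $u$ are labelled by MCSs $\Gamma_u\approx^C\Gamma$. Its edges are coloured by nonempty finite subsets of $\BV$, and an edge of colour $W$ is called a $W$-edge.

Begin with a root labelled $\Gamma$. Recursively, whenever $\D_l(x,x)\in\Gamma_u$ and $u$ is not joined to its parent by an $\{x\}$-edge, give $u$ one child along an $\{x\}$-edge, labelled by an $x$-partner of $\Gamma_u$. When this tree is complete, add one loop of colour $W$ at $u$ in each of the following cases:
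\begin{itemize}
\item $|W|\geqslant 3$ and $\Op(W)\in\Gamma_u$;
\item $W=\{x,y\}$ with $x\neq y$, and $\D_l(x,y)$ belongs to $\Gamma_u$ and to the label of every neighbour of $u$ along an $\{x\}$-edge or a $\{y\}$-edge.
\end{itemize}
By SYM, the last condition is symmetric in $x$ and $y$.

Let $I$ be the countable tree of finite walks from the root that never use the same edge or loop twice in succession. A walk takes the label of its endpoint, and is joined to each one-step extension by an edge with the colour of that step. The edges at a walk correspond bijectively to the edges and loops at its endpoint, preserving colours and the labels of the opposite ends. Hence $I$ has the following properties.

\begin{enumerate}
\item[(a)] If $|W|\neq 2$ and $\Op(W)\in\Gamma_u$, then $u$ lies on a $W$-edge.
\item[(b)] A node lies on at most one $\{x\}$-edge, and the labels of the ends of such an edge are $x$-partners.
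\item[(c)] For $x\neq y$, a node $u$ lies on an $\{x,y\}$-edge iff $\D_l(x,y)$ belongs to $\Gamma_u$ and to the labels of its neighbours along $\{x\}$- and $\{y\}$-edges.
\item[(d)] The labels of both ends of a $W$-edge contain $\Op(W)$, and they agree on all atoms $\D_l(z,Z)$ with $z\in Z$ and $W\subseteq Z$.
\end{enumerate}
For $|W|=1$, property (d) follows from (b). For $|W|\geqslant 2$ the two labels are equal, and for $|W|=2$ they contain $\Op(W)$ by SYM and PAIR.

For each $x$, delete the edges whose colour contains $x$, and number the resulting components. Let $f_u(x)$ be the number of the component of $u$. Then $\Delta(f_u,f_v)$ is the union of the colours on the path from $u$ to $v$. We verify $(*)$ in three steps.

\smallskip\noindent\textit{Atoms $\D_l(x,y)$ with $x\neq y$.}
Let $\D_l(x,y)\in\Gamma_u$. If $u$ lies on an $\{x,y\}$-edge, we are done. Otherwise, by (c) and symmetry, we may assume that $u$ has a neighbour $u'$ along an $\{x\}$-edge with $\D_l(x,y)\notin\Gamma_{u'}$. By SYM and PAIR, $\D_l(y,\{x,y\})$ belongs to $\Gamma_u$, and by (d) it belongs to $\Gamma_{u'}$. The same two axioms then give $\D_l(y,y)\in\Gamma_{u'}$. By (a), a $\{y\}$-edge leads from $u'$ to some $v$, and $\Delta(f_u,f_v)=\{x,y\}$.

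Conversely, let $\Delta(f_u,f_v)=\{x,y\}$. If the path from $u$ to $v$ begins with an $\{x,y\}$-edge, then $\D_l(x,y)\in\Gamma_u$ by (c). Otherwise we may assume that it begins with an $\{x\}$-edge, leading to $u'$. It must have a second edge, whose colour is $\{y\}$ or $\{x,y\}$ by (b). In the first case $\D_l(y,y)\in\Gamma_{u'}$, so its $x$-partner $\Gamma_u$ contains $\D_l(x,y)$. In the second case, (c) applied to $u'$ gives the same conclusion.

\smallskip\noindent\textit{Atoms $\D_l(x,Z)$ with $x\in Z$.}
Let $\D_l(x,Z)\in\Gamma_u$. We need $v$ with $x\in\Delta(f_u,f_v)\subseteq Z$. By VAR, $\Op(W)\in\Gamma_u$ for some $W$ with $x\in W\subseteq Z$. If $|W|\neq 2$, use (a). If $W=\{x,y\}$ has two elements, then by PAIR, $\Gamma_u$ contains $\D_l(x,x)$ or $\D_l(x,y)$. Use (a) in the first case and the previous step in the second.

Conversely, let $x\in\Delta(f_u,f_v)\subseteq Z$. All colours on the path from $u$ to $v$ are subsets of $Z$, and one of them contains $x$. By (d) and VAR, the labels of the ends of that edge contain $\D_l(x,Z)$. By (d), this atom passes back along the path to $\Gamma_u$.

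\smallskip\noindent\textit{All atoms of rank at most $1$.}
Apply SPLIT to the left side of $(*)$, and the corresponding fact about evidence in Lemma~\ref{sound} to the right side. By the second step, it remains to treat $\D_l(X\setminus Y,Y\setminus X)$. If an argument is empty, both sides of $(*)$ are false, by E. Otherwise the arguments are distinct singletons, and the first step applies.\qed
\end{proof}

This proves Theorem~\ref{ax2}.

\begin{corollary}[Decidability]\label{decid}
Validity in $\EDL_1$ is decidable. For each fixed finite $\BV$, finitely many instances of \textup{PROT} suffice in Theorem~\ref{ax1}, and validity in $\EDL$ is decidable.
\end{corollary}

\begin{proof}
Given $\phi\in\EDL_1$, take $\BV$ to be its finite set of variables, and regard the dependency atoms as propositional letters. Up to tautological equivalence, GLOB and the six axioms of Theorem~\ref{ax2} have finitely many instances, which can be computed. By that theorem, $\phi$ is valid iff it is a global consequence of these instances in bimodal S5. Global consequence from a finite set in this logic is decidable, by filtration \cite{Blackburn}.

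For fixed finite $\BV$, the instances of PROT are $\K$-free formulae in finitely many atoms. S5 has only finitely many such formulae up to provable equivalence. So finitely many instances suffice, and the same decision procedure applies with this fixed finite set, GLOB and EV.\qed
\end{proof}

\section{Finite Schemata}\label{finse}

PROT is indexed by sequences of sets of unbounded length. In contrast, each axiom of \cite{Wang} has a bounded number of set parameters, although it may contain conjunctions and disjunctions over their subsets. We show that this difference is unavoidable.

Identify $\BV$ with $\BN$. A \textit{condition} is a formula of weak monadic second-order logic over $(\BN,<)$ whose free variables, called \textit{set letters}, range over finite sets. By B\"uchi's theorem \cite{Buchi}, truth of sentences of this logic in $(\BN,<)$ is decidable. Conditions can express, for example, $X\subseteq Y$, $Z=X\cup Y$, $X\neq\emptyset$ and $|X|=1$.

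\begin{definition}[Schema]\label{schema}
Patterns are built from $\top$, formula letters, and expressions $\D_g(X,Y)$ and $\D_l(X,Y)$ in set letters, using $\neg$, $\land$, $\K$, $\G$ and indexed conjunctions $\bigwedge_{\overline Z:\theta}$. Here $\overline Z$ is a tuple of set letters, which become bound. The condition $\theta$ must have finitely many solutions $\overline Z$ for each value of its other free letters.

A schema consists of finitely many premise patterns (possibly none), a conclusion pattern, and a side condition on the free set letters $\overline X$. It may also confine any formula letter to Boolean combinations of the atoms $\D_l(Y,Z)$ that satisfy a condition $\eta(\overline X,Y,Z)$. An instance is obtained by substituting finite sets and formulae that obey these restrictions.

A schema is sound if, for every instance and every model, the conclusion holds at all worlds whenever the premises hold at all worlds.
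\end{definition}

After replacing TAUT by a finite basis, the system of Theorem~\ref{ax2} is a finite set of sound schemata. The system of \cite{Wang} has this format too. Rules that require a symbol to be fresh are outside the definition.

\begin{theorem}[Rank Theorem]\label{rankth}
Let $\BV$ be infinite and $k\in\BN$. The following are equivalent:
\begin{enumerate}
\item $k\leqslant 1$;
\item validity in $\EDL_k$ is decidable;
\item some finite set of sound schemata derives all valid $\EDL_k$-formulae.
\end{enumerate}
In particular, no finite set of sound schemata is complete for $\EDL$.
\end{theorem}

\begin{proof}
Corollary~\ref{decid} and Theorem~\ref{undec} show that (1) and (2) are equivalent. Theorem~\ref{ax2} and Lemma~\ref{sound} show that (1) implies (3). Suppose now that a finite set $\Sigma$ of sound schemata derives all valid $\EDL_2$-formulae. We shall decide whether a given tile system $\Omega$ has a tiling, contradicting \cite{Berger}.

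Let $N=B\cup M$ be the set of variables of $\phi_\Omega$. A \textit{profile} is a set of pairs of subsets of $N$. A \textit{pseudo-model} is a nonempty set $\Theta$ of profiles. There are finitely many pseudo-models. We evaluate all $\EDL$-formulae at $\tau\in\Theta$, including those with variables outside $N$, as follows:
\begin{itemize}
\item propositions are false, and the Boolean clauses are as usual;
\item $\D_l(X,Y)$ holds iff $(X\cap N,Y\cap N)\in\tau$;
\item $\D_g(X,Y)$ holds iff $\D_l(X,Y)$ holds at some member of $\Theta$;
\item $\K\phi$ holds iff $\phi$ holds, and $\G\phi$ holds iff $\phi$ holds throughout $\Theta$.
\end{itemize}
Call $\Theta$ \textit{good} if every instance of a schema in $\Sigma$ preserves truth throughout $\Theta$.

\begin{claim}
$\Omega$ has a tiling iff $\phi_\Omega$ holds somewhere in a good pseudo-model.
\end{claim}

If there is no tiling, then $\neg\phi_\Omega$ is valid by Lemma~\ref{tiling}. It is therefore derivable, and holds throughout every good pseudo-model.

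If there is a tiling, take its floor model. For each world $s$, let $\tau_s$ be the set of pairs $(X,Y)$ of subsets of $N$ such that $\D_l(X,Y)$ holds at $s$. Let $\Theta$ consist of these profiles. In the floor model $\approx$ is universal, $\sim$ is the identity, propositions are false, and the variables outside $N$ are constant. So by induction, any formula holds at $s$ iff it holds at $\tau_s$. Hence $\phi_\Omega$ holds somewhere in $\Theta$, and $\Theta$ is good because $\Sigma$ is sound.

\begin{claim}
Given $N$ and $\Theta$, it is decidable whether $\Theta$ is good.
\end{claim}

Fix a schema, and one of the finitely many assignments of subsets of $\Theta$ to its formula letters. Consider the instances in which the substituted formulae have these truth sets. For each pattern and each $\tau\in\Theta$, we compute by induction a condition on the free set letters which says that the instance of the pattern holds at $\tau$. A formula letter gives a truth value. A dependency atom gives a Boolean combination of statements $n\in X$ and $n\in Y$ with $n\in N$. Connectives and modalities give finite Boolean combinations. An indexed conjunction gives $\forall\overline Z(\theta\to\cdots)$.

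It remains to express that formulae with the chosen truth sets exist. Distinct profiles are separated by a local atom, so an unconfined letter can have any truth set. A letter confined by $\eta$ can have truth set $\Theta'$ iff every $\tau\in\Theta'$ is separated from every $\sigma\in\Theta\setminus\Theta'$ by some atom $\D_l(Y,Z)$ with $\eta(\overline X,Y,Z)$. This too is a condition on $\overline X$.

So the existence of an instance whose premises hold throughout $\Theta$, while its conclusion does not, is expressed by a computable sentence of weak monadic second-order logic. B\"uchi's theorem proves the claim.

By the two claims, inspecting the finitely many pseudo-models decides whether $\Omega$ has a tiling.\qed
\end{proof}

\section{Conclusions and Future Work}\label{concl}

Wang's completeness theorem extends from $\EDG$ to all of $\EDL$. Over infinitely many variables, finitely many schemata suffice up to rank $1$ and no further, and decidability ends at the same place. The proofs use only the S5 laws for $\K$, so they apply unchanged with one knowledge modality for each of countably many agents.

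Three questions remain. We have not determined the complexity of $\EDL_1$, or whether it has the finite model property. Also, Theorem~\ref{rankth} leaves room for a finite system for $\EDL$ with a rule that introduces fresh variables, in the style of \cite{Venema}. The uniqueness expressed by Lemma~\ref{marker} suggests that such variables might serve as names for worlds.

\begin{thebibliography}{11}

\bibitem{LFD} Baltag, A., van Benthem, J.: A simple logic of functional dependence. Journal of Philosophical Logic \textbf{50}, 939--1005 (2021)

\bibitem{Berger} Berger, R.: The undecidability of the domino problem. Memoirs of the American Mathematical Society \textbf{66} (1966)

\bibitem{Blackburn} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{Buchi} B\"uchi, J.R.: Weak second-order arithmetic and finite automata. Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik \textbf{6}, 66--92 (1960)

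\bibitem{Ding} Ding, Y.: Epistemic logic with functional dependency operator. arXiv:1706.02048 (2017)

\bibitem{Eijck} van Eijck, J., Gattinger, M., Wang, Y.: Knowing values and public inspection. arXiv:1609.03338 (2016)

\bibitem{Local} Gr\"adel, E., P\"utzst\"uck, P.: Logics of dependence and independence: the local variants. arXiv:2102.10368 (2021)

\bibitem{GK} Gurevich, Yu.Sh., Koryakov, I.O.: A remark on R.~Berger's work on the domino problem. Siberian Mathematical Journal \textbf{13}(2), 319--321 (1972)

\bibitem{Step} Hirsch, R., Hodkinson, I.: Step by step -- building representations in algebraic logic. Journal of Symbolic Logic \textbf{62}, 225--279 (1997)

\bibitem{Venema} Venema, Y.: Derivation rules as anti-axioms in modal logic. Journal of Symbolic Logic \textbf{58}, 1003--1034 (1993)

\bibitem{Wang} Wang, X.: Epistemic logic with partial dependency operator. arXiv:1905.10976 (2019)

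\end{thebibliography}
\end{document}
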